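# Closed form scale bounds for the (ε, δ)-differentially private Gaussian Mechanism that are nearly optimal in all privacy regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinterbo's closed form noise scale for the Gaussian Mechanism holds for all $\epsilon>0$ and $\delta\in(0,1)$, but it can exceed the optimal scale by an arbitrarily large factor. We show that his formulas remain valid when $\delta$ is replaced by
$$\delta'=\delta+\frac{\delta(1-\delta)}{2\delta+\epsilon/\tau},\qquad \tau=\max\Big\{\frac\pi2,\ \log\frac{\epsilon}{7\delta}\Big\}.$$
The version that uses the Gaussian quantile is then always within a factor $3/2$ of optimal. One explicit correction lowers this factor to $1.06$, and a second lowers it to $1.0003$. A version using only elementary functions is within $1\%$ of optimal for all $\epsilon>0$ and $\delta\le1/2$. Elementary formulas attain every factor above $1$ uniformly in $(\epsilon,\delta)$, and none attains the factor $1$.

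## 1 Introduction

Differential privacy limits what a randomized computation can reveal about any one record of its input. Call two databases neighboring if they differ by the presence of one record.

**Definition 1** ([5]). A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(d)\in O)\le e^\epsilon\Pr(\mathcal A(d')\in O)+\delta$ for all neighboring $d,d'$ and all measurable $O$.

The sensitivity $\Delta$ of a statistic is the largest Euclidean distance between its values on neighboring databases. The Gaussian Mechanism adds independent $N(0,\sigma^2)$ noise to each coordinate of the statistic. It is $(\epsilon,\delta)$-differentially private exactly when $\sigma$ is at least a threshold $\sigma^*$, which Balle and Wang [2] compute by numerical search. We call a scale *valid* if it is at least $\sigma^*$. We call a formula *elementary* if it uses a fixed number of arithmetic operations, roots, exponentials, logarithms and comparisons.

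The standard elementary scale $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ of [6] is stated for $\epsilon<1$. Let $Q$ be the standard Gaussian tail function, and put
$$S(z)=\frac{\Delta}{2\epsilon}\Big(z+\sqrt{z^2+2\epsilon}\Big),\qquad L(w)=-\log\big(4w(1-w)\big).$$
Building on Le Ny and Pappas [10], Vinterbo [16] proved that
$$S(Q^{-1}(\delta))\quad\text{and}\quad S(Z_V(\delta))\tag{1}$$
are valid for all $\epsilon>0$. Here $Z_V(w)=\sqrt{2L(w)}$ for $w\le1/2$, and $Z_V(w)=-\sqrt{\pi L(w)/2}$ otherwise. He asked whether the exact criterion of Balle and Wang leads to a better closed form. Zhao et al. [17] give other valid closed forms.

The strongest earlier results we know come from option pricing, since $\Delta/\sigma^*$ is the Black–Scholes implied volatility at log-moneyness $\epsilon$ and normalized price $\delta$. The first scale in (1) appears there in Tehranchi [15, Prop. 4.9]. Choi, Huh and Su [4, Cor. 5.2] improve it to
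$$S\Big(Q^{-1}\Big(\delta+\frac{\delta(1-\delta)}{2\delta+e^\epsilon-1}\Big)\Big).\tag{2}$$
They, and later Le Floc'h [9], prove that certain iterations started at (2) converge monotonically. The accuracy after a fixed number of steps is assessed by experiment, as it is for Jäckel's solver [8]. Stefanica and Radoičić [14] give an elementary approximation with relative error between about $-4\%$ and $11\%$, which after rescaling is a valid scale within a factor of about $1.18$. Schadner [13] expresses the exact value through a quantile of the inverse Gaussian distribution.

### 1.1 Main contributions

1. We give a valid scale $b_0=S(Q^{-1}(\delta'))$ that is strictly lower than (1) and (2) for all $(\epsilon,\delta)$. It is at most $1.5\sigma^*$, and at most $1.08\sigma^*$ if $\delta\le10^{-4}\min\{1,\epsilon\}$.
2. We give a correction that preserves validity. After $n\ge1$ corrections, the logarithm of the ratio to $\sigma^*$ is at most $\frac13\,6^{-(3^n-1)/2}$ for all $(\epsilon,\delta)$.
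3. We give elementary versions, always lower than the elementary scale in (1). One is within $1\%$ of $\sigma^*$ for all $\epsilon>0$ and $\delta\le1/2$. Others reach any prescribed relative accuracy on the whole parameter range.

These results are collected in Theorem 7. To our knowledge, uniform guarantees of this strength are new for implied volatility as well.

Enlarging the argument of $Q^{-1}$ is the approach of [4]. What we add is the exact identity and convexity argument of Lemma 3, which control the error from both sides. The correction bounds a log-concave density by a tangent exponential, as in adaptive rejection sampling [7].

## 2 Further preliminaries

Throughout, $\epsilon>0$ and $0<\delta<1$. Let $\phi$ and $\Phi=1-Q$ be the standard Gaussian density and distribution function, and put
$$R(t)=\frac{Q(t)}{\phi(t)}=\int_0^\infty e^{-ts-s^2/2}ds,\qquad \lambda=\frac1R,\qquad \omega(t)=\lambda(t)-t,\qquad \lambda_0=\lambda(0)=\sqrt{2/\pi}.$$
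The Mills ratio $R$ is decreasing and convex, and $R'=tR-1=-R\omega$. Hence $tR(t)$ is increasing and less than $1$.

Sampford [12] proved that $0<\lambda'=\lambda\omega<1$ and $\lambda''=\lambda\,(\omega(t+2\omega)-1)>0$ on $\mathbb R$. Boyd [3] proved that $R(t)\le\pi/\big(2t+\sqrt{(\pi-2)^2t^2+2\pi}\big)$ for $t\ge0$. For $t>0$ these results give, respectively,
$$\frac1{\omega(t)}\le t+\frac2t,\qquad \omega(t)\ge\lambda_0\big(\sqrt{1+\kappa^2t^2}-\kappa t\big)\ge\lambda_0e^{-\kappa t},\quad\text{where }\kappa=\frac{\pi-2}{\sqrt{2\pi}}.\tag{3}$$
We also use the even convex function
$$\Lambda(t)=\lambda(t)+\lambda(-t)=\frac{\phi(t)}{Q(t)\Phi(t)}=\frac d{dt}\log\frac{\Phi(t)}{Q(t)}.$$

The *coordinates* of a scale $\sigma$ are
$$x=\frac{\epsilon\sigma}\Delta-\frac\Delta{2\sigma},\qquad y=\frac{\epsilon\sigma}\Delta+\frac\Delta{2\sigma}.$$
They satisfy $|x|<y$, $y^2-x^2=2\epsilon$ and $\sigma=S(x)$. By [2, Theorem 8], the mechanism is $(\epsilon,\delta)$-differentially private if and only if
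$$D(\sigma):=Q(x)-e^\epsilon Q(y)=\phi(x)\big(R(x)-R(y)\big)\le\delta.$$
Differentiating with respect to $\log\sigma$ gives
$$x'=y,\qquad y'=x,\qquad D'=-(y-x)\phi(x).\tag{4}$$
So $D$ decreases from $1$ to $0$, and $D(\sigma^*)=\delta$.

## 3 The new closed form bounds

We start with two lemmas about the Gaussian tail.

**Lemma 1.** *Let $U$ have density $4/(\pi(1+s^2))$ on $[0,1]$, and let $J(t)=\frac\pi8\Lambda(t)^2$. Then $J(t)^{-1/2}=\mathbb E\,e^{-t^2U^2/2}$, and*
$$1+\Big(\frac4\pi-1\Big)t^2\le J(t)\le1+\frac\pi8t^2,\qquad t^2\le 2L(Q(t))=t^2+\log J(t)\le\frac4\pi t^2.$$

*Proof.* The classical identity $4Q(t)\Phi(t)=\mathbb E\,e^{-t^2(1+U^2)/2}$ holds because both sides agree at $0$ and have the same derivative. It gives the formulas for $J$ and $L$. Since $\mathbb EU^2=4/\pi-1$, Jensen's inequality gives the upper bound on $L$, which is due to Pólya. The lower bound on $L$ holds because $J\ge1$.

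Let $G$ be the absolute value of an $N(0,c)$ variable, so that $\mathbb E\,e^{-t^2G^2/2}=(1+ct^2)^{-1/2}$. For $c=\pi/8$, the density $\frac4\pi e^{-4s^2/\pi}$ of $G$ lies below that of $U$ on $[0,1]$. Thus $U$ is stochastically smaller than $G$, which proves the upper bound on $J$.

For $c=4/\pi-1<1/2$, the ratio of the density of $G$ to that of $U$ decreases on $[0,1]$. The difference of the two densities integrates both $1$ and $s^2$ to zero, so its signs on $[0,\infty)$ are $+,-,+$. Subtract from $e^{-t^2s^2/2}$ the affine function of $s^2$ that matches it at the two sign changes. By convexity in $s^2$, the result has the same signs. Hence $\mathbb E\,e^{-t^2G^2/2}\ge\mathbb E\,e^{-t^2U^2/2}$, which is the lower bound on $J$. ∎

**Lemma 2.** *For $w\in(0,1)$ let $L=L(w)$, $z=Q^{-1}(w)$, and*
$$Z=Z(w)=\begin{cases}\sqrt{2L-\log(1+(2-\pi/2)L)},&w\le1/2,\\[2pt]-\sqrt{\max\{\pi L/2,\ 2L-\log(1+\pi L/4)\}},&w>1/2.\end{cases}$$
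*Then $z\le Z\le Z_V(w)$. If $z>0$, then $Z-z\le0.084$ and $\log(Z/z)\le0.083$. If $z<0$, then $Z-z\le0.1$, $\log(z/Z)\le0.121$ and $\Phi(Z)\le1.53\,\Phi(z)$.*

*Proof.* By Lemma 1, $z^2=2L-\log J(z)\ge\pi L/2$ and $1+(2-\pi/2)L\le J(z)\le1+\pi L/4$. This proves $z\le Z$, and $Z\le Z_V(w)$ is immediate.

For the other claims we use $\log(A/B)\le(A-B)/\sqrt{AB}$ for $A\ge B>0$, together with $\sqrt{(1+as)(1+bs)}\ge1+s\sqrt{ab}$. If $z>0$, then
$$Z^2-z^2\le\log\frac{1+\pi z^2/8}{1+(1-\pi/4)z^2}\le\frac{0.179z^2}{1+0.29z^2}.$$
Hence $Z/z\le\sqrt{1.179}$ and $Z-z\le0.179/(4\sqrt{0.29})<0.084$.

If $z<0$, then $|Z|\ge\frac{\sqrt\pi}2|z|$, and
$$z^2-Z^2\le\log\frac{1+z^2/2}{1+(4/\pi-1)z^2}\le\min\Big\{\log1.83,\ \frac{0.227z^2}{1+0.369z^2}\Big\}.$$
Hence $\log(z/Z)<0.121$ and $Z-z\le0.227/(1.886\cdot2\sqrt{0.369})<0.1$. Since $tR(t)$ increases, $\Phi(Z)/\Phi(z)\le e^{(z^2-Z^2)/2}z/Z<1.53$. ∎

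In the next two lemmas, $x$ and $y$ are the coordinates of $\sigma^*$, and
$$\tau=\max\Big\{\frac\pi2,\ \log\frac\epsilon{7\delta}\Big\},\qquad\delta'=\delta+\frac{\delta(1-\delta)}{2\delta+\epsilon/\tau}.\tag{5}$$

**Lemma 3.** *There is a number $T$ such that*
$$Q(x)=\delta+\frac{\delta(1-\delta)}{2\delta+\epsilon/T}\qquad\text{and}\qquad\tau\le T\le T_y:=\frac{y}{\omega(y)(1-2Q(y))}.\tag{6}$$
*In particular, $\delta<\delta'\le Q(x)<1$.*

*Proof.* Regard $\epsilon=(y^2-x^2)/2$ and $\delta=\phi(x)(R(x)-R(y))$ as functions of $(x,y)$. Put $\rho=\phi(x)R(y)=Q(x)-\delta$ and
$$E=\frac{(Q(x)-\rho)(\Phi(x)-\rho)}\rho=\frac{\lambda(y)}{\Lambda(x)}+\phi(x)R(y)-1.$$
We have $E>0$ because $R(\pm x)>R(y)$. Also $\rho E=\delta(1-\delta-2\rho)$, which is the identity in (6) with $T=\epsilon/E$.

*The upper bound.* Fix $y$. By Lemma 1, $1/\Lambda(x)$ is a convex function of $x^2$, and so is $\phi(x)$. Thus $E$ is convex in $x^2$, and it vanishes at $x^2=y^2$. It follows that $T=(y^2-x^2)/(2E)$ is nondecreasing in $x^2$. As $x\uparrow y$ we have $E\sim(y-x)\omega(y)(1-2Q(y))$. Hence $T\le T_y$.

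*The bound $T\ge\pi/2$.* By the monotonicity just proved, we may take $x=0$. Then $E=(g-1)^2/(2g)$ with $g=\lambda(y)/\lambda_0\ge1$.

Let $s=\lambda_0y$ and $P(y)=\lambda_0(1+s+s^2/2)$. The function $Q-\phi/P$ vanishes at $0$ and at $\infty$, and its derivative is
$$\frac{\phi}{P^2}\Big[\Big(1-\frac2\pi\Big)s-\Big(\frac4\pi-1\Big)s^2-\Big(\frac2\pi-\frac12\Big)s^3-\frac{s^4}{2\pi}\Big].$$
This is first positive and then negative, so $Q\ge\phi/P$. In other words, $g\le1+s+s^2/2$. Therefore
$$E\le\frac{s^2(1+s/2)^2}{2(1+s+s^2/2)}\le\frac{s^2}2=\frac{2\epsilon}\pi.$$

*The bound $\epsilon/\delta\le7e^T$.* Replacing $x$ by $|x|$ preserves $\epsilon$ and $T$ and does not increase $\delta$, so assume $x\ge0$. Put
$$V=\frac{\epsilon\rho}\delta=\frac{\epsilon\lambda(x)}{\lambda(y)-\lambda(x)},\qquad\text{so that}\qquad\frac\epsilon\delta=\sqrt{2\pi}\,e^{x^2/2}\,V\lambda(y).\tag{7}$$
Then $T=V/(\Phi(x)-\rho)\ge V$. Since $\lambda'<1$,
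$$V\ge\tfrac12(x+y)\lambda(x)\ge x^2,\qquad\lambda(y)\le y+\lambda_0\le2V/\lambda(x)-x+\lambda_0.$$
If $x\le1$, this gives
$$\frac\epsilon\delta\le\sqrt{2\pi e}\Big(\frac{2V^2}{\lambda_0}+\lambda_0V\Big)\le\sqrt{2\pi e}\Big(\frac8{e^2\lambda_0}+\frac{\lambda_0}e\Big)e^V<7e^V.$$
If $x\ge1$, then $\lambda(y)\le2V/x$, and $e^{x^2/2}/x$ increases on $[1,\sqrt V]$. So
$$\epsilon/\delta\le2\sqrt{2\pi}\,V^{3/2}e^{V/2}\le2\sqrt{2\pi}\,(3/e)^{3/2}e^V<7e^V.\qquad∎$$

**Lemma 4.** *The gap $h=Q^{-1}(\delta')-x$ has the following properties.*

1. *$0\le h\le\min\{y/3,\ 0.6\}$.*
2. *If $x<0$, then $h\le1/\sqrt6$.*
3. *If $\delta\le10^{-4}\min\{1,\epsilon\}$, then $x\ge3$ and $h\le0.212$.*

*Proof.* Lemma 3 gives $h\ge0$. We first reduce the problem to the single variable $y$.

Let $r=\delta/\epsilon$ and $I(x,h)=\int_0^he^{-xs-s^2/2}ds$. From (6) and $\tau\ge\pi/2$,
$$I(x,h)=\frac{Q(x)-\delta'}{\phi(x)}\le R(y)\,\frac{1-\pi/(2T)}{1+\pi r}.$$
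By convexity of $R$,
$$r=\frac{2\phi(x)}{x+y}\cdot\frac{R(x)-R(y)}{y-x}\ge\frac{-\phi(y)R'(y)}y=\frac{Q(y)\omega(y)}y=:r_y.$$
Note that $Q(y)=r_y/(2r_y+1/T_y)$. Define $H\ge0$ by $Q(y+H)=r_y/(2r_y+2/\pi)$. Using $T\le T_y$ and $r\ge r_y$, we get
$$I(x,h)\le R(y)\,\frac{1-\pi/(2T_y)}{1+\pi r_y}=I(y,H).\tag{8}$$
As $x<y$, this implies $h\le H$. Moreover,
$$\int_y^{y+H}\Lambda=\log\frac{1+2/(\pi r_y)}{1+1/(T_yr_y)}\le\log\frac{2T_y}\pi.$$
Since $\Lambda$ is positive and convex, $H\le c$ holds whenever
$$c\,\Lambda(y+c/2)\ge\log(2T_y/\pi).\tag{9}$$

*Part 1.* Jensen's inequality gives $1-2Q(y)\ge\lambda_0ye^{-y^2/6}$. So by (3),
$$\log(2T_y/\pi)\le\kappa y+y^2/6\le\tfrac y3(1.367+y/2).$$
Lemma 1 gives $\Lambda(7y/6)^2\ge2.546+0.947y^2$. Since $1.367^2/2.546+0.25/0.947<1$, the Cauchy–Schwarz inequality yields $1.367+y/2\le\Lambda(7y/6)$. Thus (9) holds for $c=y/3$.

It remains to check (9) for $c=0.6$ and $y\ge1.8$. In this range $1-2Q(y)>0.92$, and $\log(y^2+2)$ is concave. So by (3),
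$$\log(2T_y/\pi)\le\log\big(0.7(y^2+2)\big)\le2.042+\tfrac6{11}(y-3).$$
Also by (3), $\omega(3.3)\ge0.256$. Hence $\lambda(3.3)\ge3.556$, and $a:=0.6\lambda'(3.3)$ lies in $[0.546,0.6]$. Convexity of $\lambda$ gives $0.6\Lambda(y+0.3)\ge2.133+a(y-3)$. Since $0<a-6/11<0.055$, this line lies above the previous one for $y\ge1.8$.

*Part 2.* By (8) and the substitution $s'=(1-e^{-ys})/y\le s$,
$$I(0,h)\le I(x,h)\le I(y,y/3)\le I\big(0,(1-e^{-y^2/3})/y\big).$$
Since $1-e^{-s}\le s/(1+s/2)$, we get $h\le(y/3)/(1+y^2/6)\le1/\sqrt6$.

*Part 3.* By (3), $-R'(t)=\omega/(t+\omega)\ge1/(t^2+3)$ for $t>0$. Therefore
$$D(S(3))=\phi(3)\big(R(3)-R(\sqrt{9+2\epsilon})\big)\ge\frac{\phi(3)(\sqrt{11}-3)}{14}\min\{1,\epsilon\}>10^{-4}\min\{1,\epsilon\},$$
and so $x\ge3$. From (7), convexity of $\lambda$, (3) and $y\le x+\epsilon/x$,
$$V\le\frac{x+y}{2\omega(x)}\le\Big(x+\frac\epsilon{2x}\Big)\Big(x+\frac2x\Big)\le x^2+2+0.62\epsilon.$$
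Equation (7) also gives $\epsilon/\delta\ge\sqrt{2\pi}\,x^3e^{x^2/2}$. Hence $\tau\ge x^2/2+2\ge6.5$ and $r=e^{-\tau}/7$. It follows that
$$\frac{\delta'}r=\epsilon+\frac{\tau(1-\epsilon r)}{1+2\tau r}\ge\epsilon+\tau-\epsilon\tau r-2\tau^2r\ge0.99\epsilon+\frac{x^2}2+1.9\ge\frac{\epsilon+V}2=\frac{Q(x)}{2r}.$$
Thus $h\lambda(3)\le\log(Q(x)/\delta')\le\log2$. Finally, $\lambda(3)\ge3+3/11$ by (3). ∎

The correction step evaluates $R$. To make it elementary, we allow a substitute for $R$.

**Definition 2.** An *$\eta$-surrogate* is a function $\tilde R$ on $[0,\infty)$ such that $\tilde R(0)=\sqrt{\pi/2}$ and $\tilde R-R$ is $\eta$-Lipschitz. We extend it to $t<0$ by $\tilde R(t)=1/\phi(t)-\tilde R(-t)$.

After this extension $\tilde R-R$ is odd, so it is $\eta$-Lipschitz on $\mathbb R$. The function $R$ is itself a $0$-surrogate. The first surrogate below is in the style of Hastings' approximations [1, 7.1.25].

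**Lemma 5.** *The function*
$$\tilde R(t)=\sqrt{\frac\pi2}-1+\Big(\frac3{3+t}\Big)^3-\frac3{10}\Big(\frac t{3+t}\Big)^2\qquad(t\ge0)\tag{10}$$
*is a $1/400$-surrogate. For every $N\ge1$ there is an elementary $2^{-N}$-surrogate that uses $O(N)$ operations.*

*Proof.* The function $F=-R'$ satisfies $(1+t^2)F-tF'=1$. For (10), the error $g=R'-\tilde R'$ vanishes at $0$ and at $\infty$, and substitution gives
$$(1+t^2)g-tg'=\frac{t^2(4t^3-21t^2+63t-54)}{5(3+t)^5}.$$
At a maximum of $|g|$ we have $tg'=0$. It therefore suffices to bound the absolute value of the right side by $(1+t^2)/400$. This amounts to the nonnegativity, for $t\ge0$, of
$$243+405t+4833t^2-4545t^3+1965t^4-229t^5+15t^6+t^7$$
and
$$243+405t-3807t^2+5535t^3-1395t^4+411t^5+15t^6+t^7.$$
Both follow from the AM–GM inequality. For the first, use $4833t^2+1075t^4\ge4545t^3$ and $890t^4+15t^6\ge229t^5$. For the second, use $243+2916t^3\ge2400t^2$, $405t+1419t^3\ge1500t^2$ and $1200t^3+411t^5\ge1395t^4$.

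For general $N$, write $F(t)=\int_0^\infty se^{-ts}e^{-s^2/2}ds$.

- If $t^2\le2N$, replace $e^{-ts}$ by its first $10N$ Taylor terms. The error is at most $(2t^2)^{5N}(5N)!/(10N)!\le(4/5)^{5N}\le2^{-N}$.
- If $t^2>2N$, replace $e^{-s^2/2}$ by its first $N-1$ nonzero Taylor terms. The error is at most $(2N-1)!!/t^{2N}\le(N/t^2)^N\le2^{-N}$.

The resulting approximation $\tilde F$ is a polynomial in $t$ on the first range and a polynomial in $t^{-2}$ on the second. Take $\tilde R(t)=\sqrt{\pi/2}-\int_0^t\tilde F$. ∎

Given an $\eta$-surrogate and a valid scale $\sigma$ with coordinates $x,y$, define the *correction*
$$C(\sigma)=\sigma\,(1+pu)^{-1/p},\qquad p=1+xy,\qquad u=\max\Big\{0,\ \frac{\delta/\phi(x)-\tilde R(x)+\tilde R(y)}{y-x}-\eta\Big\}.\tag{11}$$
For $p=0$ this is read as $\sigma e^{-u}$.

**Lemma 6.** *Let $\sigma_0\ge\sigma^*$ and $\sigma_{n+1}=C(\sigma_n)$. These scales are well defined, and $\sigma^*\le\sigma_{n+1}\le\sigma_n$.*

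*Put $\ell_n=\log(\sigma_n/\sigma^*)$ and $h=S^{-1}(\sigma_0)-S^{-1}(\sigma^*)$. Let $M=1$ if $\delta\le1/2$, and let $M\ge(1-D(\sigma_0))/(1-\delta)$ otherwise. Put $\gamma=2\int_0^1(1-s)M^sds$. If $\gamma h^2e^{\ell_0}/3\le k\le1/4$, then*
$$\ell_1\le k\ell_0+2M\eta,\qquad\ell_n\le k^{(3^n-1)/2}\ell_0+3M\eta.$$

*Proof.* Let $x_v,y_v$ be the coordinates of $\sigma^*e^v$. Put
$$f(v)=(y_v-x_v)\phi(x_v),\qquad p_v=1+x_vy_v,\qquad K(v)=x_v^2+y_v^2.$$
By (4), $(\log f)'=-p_v$ and $p_v'=K>0$.

*Validity.* Consider one step from $\sigma=\sigma^*e^\ell$, where $0\le\ell\le\ell_0$, and write $p=p_\ell$. By Taylor's formula,
$$u_0:=\frac{\delta-D(\sigma)}{f(\ell)}=\int_0^\ell e^{p(\ell-v)-B(v)}dv,\qquad B(v)=\int_v^\ell(s-v)K(s)\,ds\ge0.$$
Definition 2 gives $u_0-2\eta\le u\le u_0$. Hence $0\le u\le\int_0^\ell e^{ps}ds$, and the equation $\int_0^te^{ps}ds=u$ has a solution $t\in[0,\ell]$. Formula (11) says that $C(\sigma)=\sigma e^{-t}$. This proves the first assertion.

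*The error after one step.* Put $\ell'=\ell-t$ and $g=1-e^{-B}$. Then $0\le g\le\min\{1,B\}$, and $u\ge u_0-2\eta$ can be rewritten as
$$\int_0^\ell e^{-pv}\big(\mathbf 1_{v\le\ell'}-g(v)\big)dv\le2\eta e^{-p\ell}.\tag{12}$$

Suppose $p\ge0$. As in Steffensen's inequality, we use $(e^{-pv}-e^{-p\ell'})(\mathbf 1_{v\le\ell'}-g(v))\ge0$. It shows that the left side of (12) is at least $e^{-p\ell'}(\ell'-\int_0^\ell g)$. So $\ell'\le\int_0^\ell B+2\eta$.

If $\delta\le1/2$, then $p\ge0$ always holds. Indeed, if $x_0<0$, then
$$|x_0|\phi(x_0)\le Q(x_0)-\tfrac12\le Q(x_0)-\delta=\phi(x_0)R(y_0)<\phi(x_0)/y_0,$$
and so $p\ge p_0>0$.

Suppose $p<0$. Then $f(v-\ell)\le e^{p\ell}f(v)$ for all $v\le\ell$. Integrating over these $v$ gives $1-\delta\le e^{p\ell}(1-D(\sigma))$, so $e^{-p\ell}\le M$. Now (12) gives $\ell'\le\int_0^\ell e^{-pv}B(v)\,dv+2M\eta$.

In both cases, changing the order of integration yields
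$$\ell'\le\frac\gamma2\int_0^\ell s^2K(s)\,ds+2M\eta.$$

*Iteration.* We may assume $\ell_0>0$. Put $\alpha=(y_0+x_0)/2$ and $\beta=(y_0-x_0)/2$, both positive. Then $K(s)/2=\alpha^2e^{2s}+\beta^2e^{-2s}$ and $h=2\sinh(\ell_0/2)(\alpha e^{\ell_0/2}+\beta e^{-\ell_0/2})$. On $[0,\ell_0]$ we thus have $K/2\le\alpha^2e^{2\ell_0}+\beta^2\le e^{\ell_0}h^2/\ell_0^2$. Consequently
$$\ell_{n+1}\le k\ell_n^3/\ell_0^2+2M\eta,$$
which proves the bound on $\ell_1$.

Let $k_n=k^{(3^n-1)/2}$, so that $k_{n+1}=kk_n^3$. For $n\ge1$ and $s\in[0,1]$ we have $s^3\le k_n^3+\frac43\max\{0,s-k_n\}$. Taking $s=\ell_n/\ell_0$ shows that $\ell_n\le k_n\ell_0+3M\eta$ implies $\ell_{n+1}\le k_{n+1}\ell_0+(4k+2)M\eta$. As $k\le1/4$, this completes the induction. ∎

**Theorem 7** (nearly optimal closed form scales). *Let $\epsilon>0$ and $\delta\in(0,1)$, and let $\delta'$ be given by (5). Put*
$$b_0=S(Q^{-1}(\delta')),\qquad c_0=S(Z(\delta')).$$
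*Let $b_{n+1}=C(b_n)$, using $\tilde R=R$ and $\eta=0$. Let $c_{n+1}=C(c_n)$, using an elementary $\eta$-surrogate.*

1. *For every $n\ge0$, the Gaussian Mechanism is $(\epsilon,\delta)$-differentially private if $\sigma\ge b_n$ or $\sigma\ge c_n$.*
2. *Each $b_n$ is strictly lower than the scales in (1) and (2). Each $c_n$ is elementary and strictly lower than $S(Z_V(\delta))$.*
3. *For $n\ge1$,*
$$\log\frac{b_n}{\sigma^*}\le\frac13\,6^{-(3^n-1)/2},\qquad\log\frac{c_n}{\sigma^*}\le\frac12\,4^{-(3^n-1)/2}+\begin{cases}3\eta,&\delta\le1/2,\\10\eta,&\delta>1/2.\end{cases}$$
4. *With the surrogate (10) and $\eta=1/400$, the ratios to $\sigma^*$ are at most the following.*

| Range | $b_0$ | $b_1$ | $b_2$ | $c_0$ | $c_1$ | $c_2$ |
|---|---|---|---|---|---|---|
| all $(\epsilon,\delta)$ | 1.5 | 1.06 | 1.0003 | 1.7 | 1.15 | 1.03 |
| $\delta\le1/2$ | 1.5 | 1.06 | 1.0003 | 1.7 | 1.11 | 1.01 |
| $\delta\le10^{-4}\min\{1,\epsilon\}$ | 1.08 | 1.002 | $1+10^{-8}$ | 1.11 | 1.01 | 1.01 |

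5. *For every $\theta\in(0,1/4)$, one elementary formula with $O(\log\frac1\theta\,\log\log\frac1\theta)$ operations lies in $[\sigma^*,(1+\theta)\sigma^*]$ for all $(\epsilon,\delta)$.*

*Proof.* Lemmas 2 and 3 give $\sigma^*\le b_0\le c_0$, and Lemma 6 then gives part 1. Part 2 follows from $\delta'>\delta$, from $\epsilon/\tau<e^\epsilon-1$, and from $Z(\delta')\le Z_V(\delta')<Z_V(\delta)$.

For the remaining parts we bound the quantities in Lemma 6. Let $x,y$ be the coordinates of $\sigma^*$. For any valid start,
$$h=y\sinh\ell_0+x(\cosh\ell_0-1).$$
For the start $b_0$, Lemma 4 gives $h\le y/3$. If $x\ge0$, it follows that $\sinh\ell_0\le1/3$. If $x<0$, it follows that $1-e^{-\ell_0}\le1/3$, so $b_0\le\frac32\sigma^*$.

Let $z=Q^{-1}(\delta')$ and $Z=Z(\delta')$. If $z=0$, then $c_0=b_0$. Otherwise, passing from $b_0$ to $c_0$ adds $Z-z$ to $h$. It adds at most $|\log(Z/z)|$ to $\ell_0$, because $(\log S)'(t)\le1/|t|$. Lemma 2 bounds both increments. When $x\ge3$, we use $\ell_0\le h/3$ for both starts.

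If $\delta>1/2$, then $x\le z<0$. For any scale with first coordinate $t$ we have $1-D\le2\Phi(t)$, since $R$ is decreasing. Also $\Phi(z)<1-\delta$. So we can take $M=2$ for $b_0$ and, by Lemma 2, $M=3.06$ for $c_0$. The corresponding values of $\gamma$ are below $1.278$ and $1.506$.

Together with Lemma 4, this gives the following upper bounds.

| Start | Case | $h$ | $\ell_0$ | $\gamma h^2e^{\ell_0}/3$ |
|---|---|---|---|---|
| $b_0$ | $x\ge0$ | 0.6 | 0.328 | 1/6 |
| $b_0$ | $x<0$ | 0.409 | 0.406 | 0.107 |
| $b_0$ | $\delta\le10^{-4}\min\{1,\epsilon\}$ | 0.212 | 0.071 | 0.017 |
| $c_0$ | $x\ge0$ | 0.684 | 0.411 | 0.236 |
| $c_0$ | $x<0,\ \delta\le1/2$ | 0.509 | 0.527 | 0.147 |
| $c_0$ | $\delta>1/2$ | 0.509 | 0.527 | 0.221 |
| $c_0$ | $\delta\le10^{-4}\min\{1,\epsilon\}$ | 0.296 | 0.099 | 0.033 |

Applying Lemma 6 to each row, with $k$ taken from the last column, proves parts 3 and 4. For part 5, take the surrogate of Lemma 5 with $N=\lceil\log_2(40/\theta)\rceil$, and the least $n\ge1$ with $4^{-(3^n-1)/2}\le\theta/2$. Part 3 then gives $\log(c_n/\sigma^*)\le\theta/2\le\log(1+\theta)$. ∎

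**Remark 1.** The hypotheses of Lemma 6 continue to hold when $\sigma_0$ is lowered to another valid scale. One may therefore start from the minimum of $b_0$ and any other valid formula and keep all the guarantees for $b_n$.

## 4 Limits of the earlier bounds and of elementary formulas

Integrating (4) gives $D(\sigma)\le\Delta/(\sigma\sqrt{2\pi})$, so $\sigma^*\le\Delta/(\delta\sqrt{2\pi})$ for every $\epsilon$. For fixed $\delta<1/2$, both scales in (1) are at least $\Delta Q^{-1}(\delta)/\epsilon$. Their ratio to $\sigma^*$ is therefore unbounded as $\epsilon\to0$.

For (2), take $\epsilon=\delta^{3/2}$ and let $\delta\to0$. The argument of $Q^{-1}$ is $\frac12-(\frac14+o(1))\sqrt\delta$, so the scale is asymptotic to $\Delta\sqrt{2\pi}/(4\delta)$. Its worst-case ratio to $\sigma^*$ is thus at least $\pi/2$, which exceeds the ratio proved for $b_0$.

Part 5 of Theorem 7 cannot be extended to $\theta=0$. Fix $\epsilon>0$ and put $\mu=\Delta/\sigma$. By (4), $D$ is a constant multiple of an antiderivative of $\exp(-\epsilon^2/(2\mu^2)-\mu^2/8)$. By Liouville's criterion, this antiderivative is elementary only if some rational function $g$ satisfies
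$$g'+(\epsilon^2/\mu^3-\mu/4)\,g=1.$$
A pole of $g$ would leave an uncancelled pole on the left, and a nonzero polynomial $g$ makes the left side unbounded at infinity. So $D$ is not elementary. Ritt [11] proved that an antiderivative of an elementary function is elementary whenever its inverse is. Hence $\delta\mapsto\sigma^*$ is not elementary on any interval.

## 5 Comparing the bounds

The following values, for $\Delta=1$, $\epsilon=1$ and $\delta=10^{-5}$, illustrate the gain at a common choice of parameters.

| (1), elementary | (1), quantile | (2) | $c_0$ | $b_0$ | $c_1$ | $b_1$ | $\sigma^*$ |
|---|---|---|---|---|---|---|---|
| 4.61 | 4.38 | 4.28 | 3.88 | 3.84 | 3.74 | 3.73 | 3.73 |

Here the elementary scale $c_1$ has about one third less variance than the elementary scale in (1). Most of the gain is present before any correction. For fixed $\epsilon$, the argument of $Q^{-1}$ in (1) and (2) is $O(\delta)$ as $\delta\to0$, whereas $\delta'$ has order $\delta\log(1/\delta)$.

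Choi, Huh and Su also give a costlier bound that is sharper than (2) [4, Cor. 5.1]. We do not claim that $b_0$ lies below it, or below the formulas of [17], at every point. By Remark 1, any of these can be incorporated without loss.

## 6 Discussion

Theorem 7 answers Vinterbo's question affirmatively. Inserting an elementary bound into the criterion of Balle and Wang, as (11) does, gives closed forms whose excess noise is as small as desired in all privacy regimes at once. The number of operations depends only on the accuracy, so no search interval or stopping rule is needed.

We have not optimized the constants, and we make no claim of greater speed than the solvers of [8, 9]. The advantage of our formulas is that both privacy and accuracy are proved for every $(\epsilon,\delta)$. The proofs assume exact arithmetic, so an implementation must still control rounding errors.
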